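# The Private Key Capacity Region of State-Dependent Multiple Access Channels Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters know the state of a memoryless multiple access channel non-causally and may confer before they transmit. The receiver, which does not know the state, then sends one public message and agrees with each transmitter on a key that is hidden from the other. We prove that no algorithm computes the largest sum of the two key rates, even to within a fixed additive constant. The finite alphabets and the rational probabilities of the channel form the input of the problem. The result holds at every conferencing rate, and with an eavesdropper that sees only the public message. It also holds for fixed uniform inputs, and hence for the three-terminal source model with backward discussion. Consequently, neither capacity region has a finite-letter formula with computably bounded auxiliary alphabets. In the same channel model, each key alone has a single-letter capacity, and so does the pair when the receiver knows the state. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

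## I. Introduction

Terminals with correlated observations can turn them into a secret key by talking in public. This was shown by Ahlswede and Csiszár [1] and by Maurer [2]. For one key and one public message, the capacity has a single-letter formula [1]. In a network, a central terminal needs a separate key for each user, and each user is a potential eavesdropper on the others. Ye and Narayan bounded the region of two such private keys under interactive discussion [3]. In [4], Salimi, Salmasizadeh and Aref studied the backward version, in which only the central terminal speaks. Their inner bound is a source analogue of the double binning of Liu et al. [5], and it meets their outer bound in special cases.

Private keys over a multiple access channel were considered in [6], and keys drawn from a channel state in [7]. Bahrami, Bereyhi, Mirmohseni and Aref [9] combined these settings with the conferencing of Willems [8]. In their model, two transmitters first use a State-Dependent Multiple Access Channel (SD-MAC), and the receiver then establishes two private keys over a backward public channel. They gave inner and outer bounds on the private key capacity region and left the general case open.

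Several negative results are known for other capacity problems. Li proved that network coding is undecidable [10]. Huang, Liu and Liu showed that Marton's inner bound for the broadcast channel is not tight [11], while Salek and Smith characterized that region with auxiliary alphabets of unbounded size [12]. Xiao proved that the quantum capacity is uncomputable [13], and a similar conclusion is reached in [14] for Gaussian networks. These results do not address key agreement among three classical terminals.

### Main Contributions and Organization

We show that the private key capacity region of [9] cannot be computed. More strongly, no computable sequence of upper bounds approaches its sum rate to within a constant on all channels. The same follows for the backward region of [4]. The hard channels have no eavesdropper output, and the transmitters observe no channel output. The obstruction is the receiver's ignorance of the state: if the state is revealed to it, the region becomes an ordinary multiple access region.

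The source of undecidability is a theorem on finite permutations [15], [16]. Three ideas are taken from, or shared with, Xiao's reduction [13]: starting from this theorem, letting each letter carry local colors while correlations supply the edges, and varying a sampling density to recover the edges. That reduction relies on non-commuting quantum outputs, so a different channel and converse are needed here. Our scheme aligns the leakage between the two keys over letters with equal coefficients, in the spirit of blind interference alignment [17]. Our converse shows that every nearly optimal protocol contains such an alignment pattern.

Section II defines the problem, and Section III states the results. Section IV presents the channels used in the reduction. Section V contains the proofs.

## II. Problem Definition

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. A random subset has *density* $t$ if it contains each element independently with probability $t$.

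An SD-MAC $W$ consists of finite alphabets, a state law $p(s)$ and a transition law $p(y|x_1,x_2,s)$. When $W$ is the input of an algorithm, these laws are rational. This is the model of [9] with the eavesdropper's output and the receiver's state information both constant, so our negative results apply to the general model as well.

### A. The First Round

Both transmitters observe the i.i.d. sequence $S^n$, and each has independent private randomness. They confer in any number of rounds at total rate at most $R_C\in[0,\infty]$. Let $\Omega$ consist of $S^n$ and the conference transcript. The *view* $O_i$ of transmitter $i$ consists of $\Omega$ and its private randomness. It sends a function $X_i^n$ of $O_i$, and the receiver observes $Y^n$. We do not require a common key in this round.

### B. The Second Round

From $Y^n$ and its own randomness, the receiver generates keys $K_i\in\mathcal K_i$ and a public message $\psi$. Transmitter $i$ computes an estimate $\hat K_i$ from $(O_i,\psi)$. We write $i^c=3-i$.

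**Definition 1.** A pair $(R_1,R_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some protocol satisfies, for $i=1,2$,

$$\Pr\{\hat K_i\ne K_i\}<\epsilon,\qquad I(K_i;O_{i^c},K_{i^c},\psi)<n\epsilon,$$
$$H(K_i)>n(R_i-\epsilon),\qquad \log|\mathcal K_i|<H(K_i)+n\epsilon .$$

The second condition also protects the keys from an eavesdropper who sees $\psi$. Without conferencing it is equivalent to the condition of [9]. With conferencing, it takes into account that a transmitter remembers the transcript.

**Definition 2.** The sum capacity $\mathsf C(R_C)$ is the supremum of $R_1+R_2$ over achievable pairs. The quantity $\mathsf C_{\rm iid}$ is the same supremum when there is no conference and the inputs are i.i.d., uniform, and independent of each other and of the state.

Thus $\mathsf C_{\rm iid}\le \mathsf C(R_C)\le \mathsf C(\infty)$.

## III. Main Results

### A. The General Case

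**Theorem 1 (Uncomputability).** Fix $\gamma\ge0$. No algorithm, given an arbitrary SD-MAC, outputs a finite or infinite sequence of rationals whose infimum lies in
$$[\,\mathsf C_{\rm iid},\ \mathsf C(\infty)+\gamma\,].$$
In particular, for every fixed $R_C\in[0,\infty]$, no algorithm approximates $\mathsf C(R_C)$ to within a fixed additive constant. The same holds for $\mathsf C_{\rm iid}$.

*Outline of the Proof.* We build a channel in which the two keys leak into each other through random parity bits. The receiver reduces the leakage by grouping data blocks into triples that produce the same parity. The smallest leakage is possible only if the triples satisfy prescribed incidence rules, and these rules can encode the halting problem. See Section V-A.

**Corollary 1.** In the three-terminal source model of [4], the sum capacity of the backward key strategy cannot be approximated to within a fixed additive constant from a rational source law.

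*Proof.* $\mathsf C_{\rm iid}$ is this capacity for the source $\big((X_1,S),(X_2,S),Y\big)$. ∎

By an *effective finite-letter formula* we mean a maximum over joint laws of finitely many finite random variables. The objective is a minimum of rational linear combinations of entropies. The constraints are finitely many non-strict inequalities with rational coefficients, polynomial in the probabilities or linear in the entropies. This includes Markov conditions. All the data, including the number of letters and the alphabet sizes, must be computable from $W$.

**Corollary 2.** No effective finite-letter formula is within a fixed additive constant of $\mathsf C(R_C)$, or of $\mathsf C_{\rm iid}$, on all SD-MACs.

*Proof.* Cover the probability simplex by finer and finer cells. Discard the cells on which some constraint is certified to fail, and bound the objective from above on the rest. By compactness these computable bounds converge to the maximum. After a constant is added, they contradict Theorem 1. ∎

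### B. Two Single-Letter Cases

The next theorem follows from standard arguments. We include it to show where the difficulty lies.

**Theorem 2.** Fix any $R_C$. If $S$ is a function of $Y$, the private key capacity region is the closure of the set of nonnegative pairs with
$$R_i\le I(X_i;Y|X_{i^c},S,U),\quad i=1,2,\qquad R_1+R_2\le I(X_1,X_2;Y|S,U)\tag{1}$$
for some $p(s)p(u|s)p(x_1|u,s)p(x_2|u,s)$. For every SD-MAC, the largest achievable $R_i$ is the maximum of $I(X_i;Y|X_{i^c},S,U)$ over these laws.

*Proof.* See Section V-B.

## IV. Examples

We now describe the channels behind Theorem 1. Each is built from a finite set of incidence rules.

### A. Triple Systems

A *triple system* consists of the following data.

- A finite set of *gadgets* $g=1,2,\dots$. Each has three *slot types* $(g,\rho)$, where $\rho\in\{1,2,3\}$ is the *role*. Let $r$ be the number of slot types.
- A set of $\lambda$ *links*. An *edge* $e=(g,\rho,\rho')$, with $\rho\neq\rho'$, has source $(g,\rho)$ and target $(g,\rho')$. A link is a pair of edges from different gadgets. At most one link joins any two gadgets.
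- A nonempty finite set $\mathcal L$ of *labels*. Each label $\Lambda$ has two sets of links, ${\rm out}(\Lambda)$ and ${\rm in}(\Lambda)$.

On a set $[n]$ of *letters*, a *slot* is a pair consisting of a letter and a slot type. There are $N=rn$ slots. A *configuration* gives each letter $j$ a label $\Lambda_j$ and partitions the slots of each gadget into triples, with one slot of each role. The edge $e=(g,\rho,\rho')$ then defines a permutation $\pi_e$ of $[n]$. In each triple of $g$, it sends the letter in role $\rho$ to the letter in role $\rho'$.

Letter $j$ is *satisfied* if every link $\ell=(e,e')\in{\rm out}(\Lambda_j)$ obeys
$$\pi_e(j)=\pi_{e'}(j)\quad\text{and}\quad \ell\in{\rm in}(\Lambda_{\pi_e(j)}).\tag{2}$$
The system is *solvable* if, in some configuration, all letters are satisfied and every triple uses three different letters. Its *defect* is the infimum of the fraction of unsatisfied letters, over all $n$ and all configurations.

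### B. The Parity SD-MAC

From now on, $s$ denotes a small parameter with $1/s$ an integer. Let $q$ be a positive multiple of $3/s$, and put
$$m=q^6,\quad \alpha=q^{-4},\quad \varepsilon=s^6,\quad m_0=\varepsilon m,\quad L=m^3,\quad D=m^7 .$$

*Blocks.* Define the weights
$$\delta_{g,1}=(3\lambda+1)10^{2g},\qquad \delta_{g,2}=10\,\delta_{g,1},\qquad \delta_{g,3}=-11\,\delta_{g,1}.$$
Comparing powers of ten shows that three slot types, with repetitions allowed, have total weight zero only if they are the three roles of one gadget.

For each $g$, partition $[m]$ into parts of sizes $m/3+\delta_{g,\rho}m_0$, $\rho=1,2,3$. For each link and each of its edges $(g,\rho,\rho')$, reserve a *field* of $m_0$ positions in part $\rho'$ of $g$. The fields of a gadget are disjoint. We call $(s,q)$ *admissible* if this layout fits, as it does for all small $s$.

The *data* of a letter is a vector $B\in\mathbb F_2^{mr}$, divided into one raw block of length $m$ for each slot type. In the raw block of $(g,\rho)$, the coordinates of part $\rho$ are *marked*. Let $\beta$ be the vector of all $mr/3$ marked coordinates.

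Given a label $\Lambda$, the *blocks* $B_v$ are the raw blocks with the following changes. For $\ell\in{\rm out}(\Lambda)$, the second source block of $\ell$ reads its $\ell$-field from the first source block. For $\ell\in{\rm in}(\Lambda)$, the same is done with the two target blocks. Thus source blocks may share $m_0$ unmarked coordinates, and target blocks may share $m_0$ marked coordinates. There is no other sharing.

*State.* The state is a table of $D$ i.i.d. entries. An entry has the following independent components:

- sets $\Gamma$ and $\Gamma'$ of slot types, of densities $s$ and $\alpha$;
- uniform pads $P_1\in\mathbb F_2^{mr}$ and $P_2\in\mathbb F_2^{mr/3}$;
- uniformly random functions $J_1,J_2$ with values in $\mathbb F_2^L$, on the domains used below.

*Channel.* The input is $X_i=(X_i',G_i)$, where $X_i'$ has the length of $P_i$ and $G_i\in\mathbb F_2^L$. Given a law $\nu$ on labels, the channel $W_{s,q,\nu}$ acts as follows.

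1. It draws $\xi$ uniformly from $[D]$ and $\Lambda$ from $\nu$, and uses entry $\xi$ of the table.
2. It forms $A=(A_v)\in\mathbb F_2^{mr}$. For $v\in\Gamma'$, the vector $A_v$ is block $v$ of $X_1'+P_1$. The other $A_v$ are fresh uniform vectors.
3. It forms $B$ with $\beta=X_2'+P_2$ and fresh uniform unmarked coordinates.
4. It computes the parities $z_v=\langle A_v,B_v\rangle$. Let $z_\Gamma$ keep those with $v\in\Gamma$ and set the others to zero.
5. It outputs $Y=(\xi,\Lambda,A,B,\Theta_1,\Theta_2)$, where
$$\Theta_1=G_1+J_1(\Lambda,A,z_\Gamma),\qquad \Theta_2=G_2+J_2(\Lambda,B).$$

Given $(S,\xi)$, the channel depends on $X_i$ only through the *effective input* $\tilde X_i$. We also name the arguments $M_i$ of the random functions:
$$\tilde X_1=(A_{\Gamma'},G_1),\quad \tilde X_2=(\beta,G_2),\quad M_1=(\xi,\Lambda,A,z_\Gamma),\quad M_2=(\xi,\Lambda,B).$$
The $D$ functions $J_i$ in the table together form one uniformly random function of $M_i$.

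The long inputs $G_i$ force transmitter $i$ to learn $M_i$ whenever its key rate is high. Each key then loses the information that $(A,z_\Gamma)$ carries about $B$. The short inputs make it expensive to disclose $A$ or $\beta$. The table prevents the transmitters from signaling $\Gamma$ and $\Gamma'$ to the receiver.

Put
$$h_*(t)=\frac{1-(1-t)^3}{3},\qquad R^*=2L+r\Big(\alpha m+\frac m3-2h_*(s)\Big).$$

**Theorem 3.**

(a) If the triple system is solvable, then for every admissible $(s,q)$ there is a law $\nu$, with all masses multiples of $1/(m|\mathcal L|)$, for which $W_{s,q,\nu}$ has $\mathsf C_{\rm iid}\ge R^*-r/q$.

(b) If the triple system has positive defect, then there is an admissible $(s,q)$ for which $W_{s,q,\nu}$ has $\mathsf C(\infty)<R^*-r/q$ for every $\nu$.

*Proof.* See Sections V-C to V-F.

## V. Proofs

Over $n$ letters we omit the superscript $n$, and we regard $\Gamma$ and $\Gamma'$ as sets of slots.

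### A. Proof of Theorem 1

We use the following consequence of [15, Theorems 7.3 and 7.4] and [16]. It is the form given in [13, Proposition 2], with all challenges combined into one.

**Proposition 1.** From a Turing machine one can compute a finite set of generators, a finite list of words in the generators and their inverses, and a family of *allowed* subsets of the list, with the following property. Let the generators act as permutations of a nonempty finite set. Say that a point *passes* if the listed words fixing it form an allowed subset. If the machine halts, all points pass in some action. Otherwise, the fraction of failing points is bounded away from zero over all actions.

**Lemma 1.** From a Turing machine one can either certify that it does not halt, or compute a triple system that is solvable if the machine halts and has positive defect otherwise.

*Proof.* Add a generator $b$, and substitute $b^{-1}a$ for each old generator $a$, without reducing the words. Any action of the new generators induces one of the old generators with the same passing points. Let $\mathcal W$ be the set of suffixes of the listed words, including the empty word $\emptyset$.

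A label is a tuple $(\chi_*,(\chi_w)_{w\in\mathcal W})$ of colors from $[2|\mathcal W|+1]$, such that the listed words with $\chi_w=\chi_\emptyset$ form an allowed subset. Take one gadget for each generator $a$, including $b$, and one for each $w\in\mathcal W$. Call their edges from role 1 to role 2 $e_a$ and $e_w$. There are three kinds of links.

1. For $w=aw'$, take a new gadget. Link its edges $1\to2$, $1\to3$ and $2\to3$ to $e_{w'}$, $e_w$ and $e_a$, respectively. For $w=a^{-1}w'$, use $3\to2$ in place of $2\to3$. These links belong to the out-set and the in-set of every label.
2. For $w\neq\emptyset$, link $e_w$ to $e_\emptyset$. This link belongs to the out-set when $\chi_w=\chi_\emptyset$, and to every in-set.
3. For each $w$ and color $x$, link $e_w$ to the edge $1\to2$ of a new gadget. This link belongs to the out-set when $\chi_w=x$, and to the in-set when $\chi_*=x$.

Suppose that a configuration has $\zeta n$ unsatisfied letters. Let $a$ act by $\sigma_a=\pi_{e_a}$, and put $\tau=\pi_{e_\emptyset}$. By the first kind of link and induction on length, $\pi_{e_w}=\sigma_w\tau$ outside $O(\zeta n)$ letters. At a satisfied letter $j$, the third kind shows that $\chi_w$ is the color $\chi_*$ of $\pi_{e_w}(j)$. With the second kind, this gives $\chi_w=\chi_\emptyset$ exactly when $\pi_{e_w}(j)=\tau(j)$. So $\tau(j)$ passes for all but $O(\zeta n)$ letters $j$. If the machine does not halt, the defect is therefore positive.

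If it halts, take an action of the old generators on a set $\mathcal X$ in which all points pass. On $\mathcal X\times\mathbb Z_3$ define
$$\sigma_a(x,i)=(ax,i+1),\qquad \sigma_b(x,i)=(x,i+1).$$
All points pass in this action. Put $\pi_w=\sigma_w\sigma_b$. It shifts the second coordinate by 1 or 2, and consecutive suffixes have different shifts.

In the gadgets of the first kind use the triples $(j,\pi_{w'}j,\pi_wj)$. Every other gadget must carry a permutation $\pi\in\{\sigma_a,\pi_w\}$, of some shift $d\in\{1,2\}$. There use $(j,\pi j,\sigma_b^{-d}j)$. Each triple has three different letters.

Finally, let $\chi$ properly color the graph that joins $j$ to $\sigma_wj$ whenever they differ. Its degrees are at most $2|\mathcal W|$. The labels $\chi_*=\chi(j)$ and $\chi_w=\chi(\pi_wj)$ satisfy all letters. In particular, if no label exists, the machine does not halt. ∎

Suppose that the algorithm excluded by Theorem 1 exists. The $d$-fold product $W^d$ satisfies $\mathsf C_{\rm iid}(W^d)\ge d\,\mathsf C_{\rm iid}(W)$, and its value of $\mathsf C(\infty)$ is at most $d$ times that of $W$. Run the algorithm on all $W^d$ in parallel and divide the outputs by $d$. This enumerates rationals whose infimum lies in $[\mathsf C_{\rm iid},\mathsf C(\infty)]$.

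Given a Turing machine, apply Lemma 1. Search for an admissible $(s,q)$ such that, for each of the finitely many $\nu$ in Theorem 3(a), some enumerated number is below $R^*-r/q$. By Theorem 3, the search ends exactly when the machine does not halt. This is impossible, since non-halting is not recursively enumerable. The last assertions of Theorem 1 follow by adding the error bound to an approximation. ∎

### B. Proof of Theorem 2

The private random variables of the two transmitters remain independent given $\Omega$, as in any two-party protocol. Secrecy and Fano's inequality give
$$nR_1-o(n)\le I(K_1;O_1|O_2,\psi)\le I(Y;O_1|O_2)=I(X_1;Y|X_2,\Omega).$$
The bound on $R_2$ is symmetric. In the same way, $n(R_1+R_2)-o(n)\le I(X_1,X_2;Y|\Omega)$. Memorylessness now gives (1), with $U$ consisting of $\Omega$ and a uniform time index.

If the receiver knows $S$, the transmitters send independent keys as messages. A multiple access code with time sharing and with the state known at all terminals achieves (1).

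For a single key, the maximum is attained with $U$ constant and $X_{i^c}$ a function of $S$. With these memoryless inputs, the one-way scheme of [1], run from the receiver, achieves $I(X_i,S;Y)-I(S;Y)=I(X_i;Y|S)$. ∎

### C. Proof of Theorem 3(a)

We apply the inner bound of [4, Theorem 3] to blocks of $n$ letters. It states that if the receiver generates $(U,V_1,V_2)$ from $Y$, then the rates given by
$$nR_i=I(V_i;X_i,S|U)-I(V_i;X_{i^c},S,V_{i^c}|U)\tag{3}$$
are achievable when they are nonnegative. With uniform inputs, $Y$ is independent of $S$. Its components are independent, and all except $\Lambda$ are uniform.

*Grouping.* Fix a solution on $n_0$ letters. Choose $\nu$ on the grid so that each label has mass at least $1-1/m$ times its frequency in the solution.

The receiver takes $\lfloor(1-2/m)n/n_0\rfloor$ virtual copies of the solution. It draws a uniform vector for each triple and assigns it to all three slots. Call the result $\hat A$. Within one virtual letter these vectors are independent, because its slots lie in different triples.

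Next, it chooses a uniformly random injection from the virtual letters to the actual letters among those that preserve $(\Lambda,A)$. If there is none, it groups no letters. By the law of large numbers, this has probability $o(1)$ as $n\to\infty$.

*Public information.* Let $U$ consist of $\xi$, the labels, the injection, and the differences between the blocks $B_v$ within each embedded triple. Put $V_1=(A,\Theta_1)$ and $V_2=(B,\Theta_2)$. Then $V_1$, $V_2$ and $S$ are independent given $U$.

*Rate analysis.* By permutation symmetry, $U$ depends on $\hat A$ only through the success of the grouping and the type of the label sequence. Hence $I(\hat A;U)=O(\log n)$. The set $\Gamma'$ meets a triple with probability at least $3(\alpha-\alpha^2)$, so
$$H(A_{\Gamma'}|S,U)\ge(1-2/m)(\alpha-\alpha^2)mN-o(n).$$

Every value of $\beta$ extends to data $B$ with all differences zero. To see this, give all three blocks of a triple the vector assembled from their three marked parts. By (2), a shared source field receives the same value from both of its triples. Since the differences are linear in $B$, it follows that $\beta$ is uniform given $U$.

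Given $(A,U)$, one parity in a triple determines the other two. Therefore
$$\eta:=H(z_\Gamma|A,S,U)\le (h_*(s)+2/m)N+o(n).$$
Given $(S,U)$, the variable $\tilde X_2$ is a function of $V_2$, and $H(\tilde X_1|V_1,S,U)\le\eta$. The unused blocks of $X_1'$ are independent of everything else. So (3) gives
$$nR_1\ge nL+H(A_{\Gamma'}|S,U)-\eta,\qquad nR_2\ge nL+mN/3-\eta .$$
Letting $n\to\infty$, the sum rate is at least $R^*-r(\alpha^2m+2\alpha+4/m)\ge R^*-r/q$. ∎

### D. Two Auxiliary Lemmas

If the relative entropy of $p'$ from $p$ is $d$, then for $x>0$ and any event $\mathcal E$,
$$p'\{\log(p'/p)>x\}\le\frac{d+1}{x},\qquad p'(\mathcal E)\le\frac{d+1}{\log(1/p(\mathcal E))}.\tag{4}$$
The first bound holds because the negative part of $\log(p'/p)$ has mean at most 1. The second is data processing.

The next lemma adapts the inner product extractor of [18] to dependent inputs.

**Lemma 2.** Let $A,B\in\mathbb F_2^m$ have any joint law, and let $z=\langle A,B\rangle$. For $\kappa>0$,
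$$I(B;A,z)\ge\Pr\{p(B)\le2^{-\kappa}\}-\frac{2(m-H(A)+1)}{\kappa}-2^{1-\kappa/4}.$$

*Proof.* Let $\mathcal E$ be the event that $p(B)\le2^{-\kappa}$ and $p(A)\le2^{\kappa/2-m}$. Put $f=1+\mathbf 1_{\mathcal E}(-1)^{\langle A,B\rangle+z}$. Under the joint law, $\mathbb E\log f=\Pr(\mathcal E)$.

The Hadamard matrix has operator norm $2^{m/2}$. Hence, when $B$ is independent of $(A,z)$,
$$\mathbb Ef\le1+2^{m/2}\,2^{-\kappa/2}\,2^{\kappa/4-m/2}=1+2^{-\kappa/4}.$$
The variational formula for relative entropy gives $I(B;A,z)\ge\Pr(\mathcal E)-2^{1-\kappa/4}$. Now apply (4) to the law of $A$ and the uniform law. ∎

**Lemma 3.** Let $J_1,\dots,J_n$ be independent uniformly random functions from $\mathcal M$ to $\mathbb F_2^L$, and let $G_j=\Theta_j+J_j(M_j)$. Suppose that $1\le c\le L/20$ and
$$\log|\mathcal M|\le c,\qquad I(J;M,\Theta,V)\le cn,\qquad H(G|J,V)\le cn .$$
Then $H(M|G,J,V)\le n(H_b(p)+pc)$, where $p=10c/L$ and $H_b$ is the binary entropy.

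*Proof.* Put $w_j=(M_j,\Theta_j)$. The three assumptions give $H(w^n|V)\le3cn$. Given $(w^{j-1},V)$, list the values of $w_j$ of probability at least $2^{-L/2}$. By Markov's inequality, the true value is missing with probability at most $6c/L$, on average over $j$.

If $J_j$ were independent of $(w^n,V)$, another listed value would give the same $G_j$ with probability at most $2^{-L/2}$. By (4) and the bound $\sum_jI(J_j;w^n,V)\le cn$, the true probability is at most $2(c+1)/L$ on average.

So $M_j$ can be decoded from $(M^{j-1},G,J,V)$ with average error at most $p$. The chain rule and Fano's inequality complete the proof. ∎

### E. Recovering the Triples

In this subsection, constants in $O(\cdot)$ depend only on the triple system. Terms $o(\cdot)$ refer to $q\to\infty$ with $s$ and $c$ fixed, uniformly in $n$ and in the joint law.

**Lemma 4.** Fix a triple system and $c>0$. Let $s$ be small in terms of the system, and let $q$ be large in terms of the system, $s$ and $c$. On $n$ letters, let $(\Psi,A,B)$ have any law in which $\Psi$ determines the labels. Let $\Gamma$ be an independent set of slots of density $s$, and let $\Omega$ be any further random variable. Suppose that
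$$H(\beta|\Psi)\ge(m/3-c)N,\tag{5}$$
$$\sum_vH(A_v|B,\Psi,\Gamma,\Omega)\ge(m-cq^4)N,\tag{6}$$
$$I(B;\Omega|\Psi,\Gamma)\le cN,\tag{7}$$
$$I(B;A,z_\Gamma|\Psi,\Gamma,\Omega)\le(h_*(s)+c/q)N.\tag{8}$$
Then the defect of the system is $O(s^{1/4})$.

*Proof.* Give the slots independent uniform arrival times in $[0,1]$, and let $\Gamma_t$ be the set that has arrived by time $t$. We draw the times given $\Gamma$, so that $\Gamma_s=\Gamma$. Put $k_0=q^5$, and let $k$ be independent and uniform on $[k_0,2k_0]$. All entropies and conditional laws below are also conditioned on $\Psi$, $k$ and the random times or sets in use.

For a set $\mathcal S$ of slots, define
$$\imath_v(\mathcal S)=-\log p(B_v|B_{\mathcal S}),\qquad {\rm cl}(\mathcal S)=\{v:\imath_v(\mathcal S)\le k\}.$$
The closure contains $\mathcal S$. Given $B_{\mathcal S}$, each block in the closure lies in a known list of size at most $2^{2k_0}$.

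Let ${\rm co}(\mathcal S)$ be the set of coordinates of $B$ that occur in the blocks of $\mathcal S$, and let ${\rm mk}(\mathcal S)$ be the marked ones. Then $|{\rm mk}(\mathcal S)|=(1/3+O(\varepsilon))m|\mathcal S|$.

Call a slot *new* if it is outside the closure of the earlier arrivals. Let $Nh(t)$ be the expected number of new slots in $\Gamma_t$, and put $N\varphi(t)=\mathbb E|{\rm cl}(\Gamma_t)|$. Then
$$h(t)\le t,\qquad h'(t)=\frac{1-\varphi(t)}{1-t}.\tag{9}$$

*Step 1: each new slot leaks one bit.* By the chain rule in order of arrival, the left side of (8) is at least the expected sum over $v\in\Gamma$ of $I(B_v;A_v,z_v|B_{<v},\Omega)$. Apply Lemma 2 with $\kappa=k_0/2$. By (6), its error terms sum to $o(N)$.

If $v$ is new, then either $p(B_v|B_{<v},\Omega)\le2^{-\kappa}$, or conditioning on $\Omega$ has raised the probability of $B_v$ by a factor greater than $2^{\kappa}$. By (4), (7) and the chain rule, the latter happens for at most $(c+1)N/\kappa$ slots on average. Hence
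$$h(s)\le h_*(s)+o(1).\tag{10}$$

*Step 2: the size of the closure.* Let $Q_t$ consist of ${\rm cl}(\Gamma_t)$ and the values of its marked coordinates. Then $H(Q_t|B_{\Gamma_t})=o(mN)$, and
$$\mathbb E|{\rm mk}({\rm cl}\,\Gamma_t)|-cN\le H(Q_t)\le H(B_{\Gamma_t})+o(mN)\le mh(t)N+o(mN).\tag{11}$$
The first inequality follows from (5), since $Q_t$ and the remaining marked coordinates determine $\beta$. The last holds because a slot that is not new can be described with $2k_0+1$ bits.

Put $\Delta=3h-\varphi$. By (11), $\Delta(t)\ge-O(\varepsilon t)-o(1)$. By (9),
$$\frac{d}{dt}\,\frac{1-3h(t)}{(1-t)^3}=-\frac{3\Delta(t)}{(1-t)^4}.$$
The fraction being differentiated equals 1 at $t=0$, and it is at least $1-o(1)$ at $t=s$ by (10). For large $q$ it follows that
$$\int_0^s|\Delta|=O(\varepsilon s^2),\qquad \varphi(t)=1-(1-t)^3-\Delta(t)+O(\varepsilon s^2)\quad(t\le s).\tag{12}$$

Let $\mathcal I(t)=\sum_{u,v}I(B_v;B_u|B_{\Gamma_t})$. The derivative of $\sum_vH(B_v|B_{\Gamma_t})$ is $-\mathcal I(t)/(1-t)$, so $\int_0^s\mathcal I\le mN$. By Markov's inequality, we can fix $t\in[s/4,s/2]$ and $t_0\in[s^{3/2},2s^{3/2}]$ with
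$$|\Delta(t)|+|\Delta(2t-t^2)|=O(\varepsilon s),\qquad \mathcal I(t)=O(mN/s),\qquad |\Delta(t_0)|=O(\varepsilon\sqrt s).$$
Put $\mathcal C={\rm cl}(\Gamma_t)$, so that $\mathbb E|\mathcal C|=O(sN)$. All members of (11) now agree to within $O(\varepsilon smN)$. In particular,
$$H(B_{\Gamma_t})\le\mathbb E|{\rm mk}(\mathcal C)|+O(\varepsilon smN),\qquad H(B_{\Gamma_t}|Q_t)=O(\varepsilon smN).\tag{13}$$

Take an independent copy of $\Gamma_t$, with closure $\mathcal C'$. By (13), the blocks in the union of the two sets have entropy at most $\mathbb E|{\rm mk}(\mathcal C\cup\mathcal C')|+O(\varepsilon smN)$. This union has density $2t-t^2$, so (11) gives
$$\mathbb E|\mathcal C\cup\mathcal C'|\ge\varphi(2t-t^2)N-O(\varepsilon sN).$$
With (12), we obtain
$$\mathbb E|\mathcal C\cap\mathcal C'|\le\big(2\varphi(t)-\varphi(2t-t^2)+O(\varepsilon s)\big)N=O(s^2N).\tag{14}$$

*Step 3: single slots determine a block.* Fix $(\Psi,B,k)$ and $v$, and consider the Boolean function $f(\mathcal S)=\mathbf 1\{v\in{\rm cl}(\mathcal S)\}$. Taking expectations over $\Gamma_t$ only, define
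$$\mu_v=\mathbb Ef(\Gamma_t),\qquad c_{vu}=\mathbb E\big[f(\Gamma_t\cup u)-f(\Gamma_t\setminus u)\big].$$
Write ${\rm av}$ for the average over $(\Psi,B,k)$ and $v$. By (14), ${\rm av}\,\mu_v^2=O(s^2)$.

We use the $t$-biased Fourier expansion [19]. The weight of $f$ at level one is
$$t(1-t)\sum_uc_{vu}^2\le\mu_v.\tag{15}$$
So for each $v$, only $O(s^{-3})$ slots $u$ have $|c_{vu}|\ge s$.

The closure is almost monotone. If $\mathcal S\subset\mathcal S'$ are independent of $(\Psi,B,k)$, then $\mathbb E\,2^{\imath_v(\mathcal S')-\imath_v(\mathcal S)}\le1$. Also, $k$ is within $q$ of $\imath_v(\mathcal S)$ with probability at most $2q/k_0$. Hence $v\in{\rm cl}(\mathcal S)\setminus{\rm cl}(\mathcal S')$ has probability $o(1)$.

Enlarge a set of density $t_0$ in two independent ways to sets $\mathcal S,\mathcal S'$ of density $t$. Their indicators have correlation at most $t_0/t$. Almost monotonicity and the Fourier expansion give
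$$\varphi(t_0)-o(1)\le{\rm av}\,\mathbb Ef(\mathcal S)f(\mathcal S')\le{\rm av}\Big(\mu_v^2+t_0\sum_uc_{vu}^2+(t_0/t)^2\mu_v\Big).$$
Dividing by $t_0$ and using (12), we get ${\rm av}\sum_uc_{vu}^2\ge3-O(\sqrt s)$.

Small coefficients contribute little to this sum. Let
$$\Phi=\sum_{u:|c_{vu}|<s}c_{vu}(\mathbf 1\{u\in\Gamma_t\}-t),\qquad \sigma^2=\mathbb E\Phi^2=\mathbb E f\Phi .$$
Then $\mathbb E\Phi^4\le3\sigma^4+s^2\sigma^2$. If $\sigma\ge s$, Hölder's inequality gives $\sigma^2\le\mu_v^{3/4}\sqrt2\,\sigma$. So in all cases $\sigma^2\le s^2+2\mu_v^{3/2}$. The average contribution of these coefficients is therefore $O(\sqrt s)$.

To treat negative coefficients, we use the fact that $\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$ is at most the relative entropy. If one of two numbers is at least twice the other, the larger is at most 12 times the squared difference of their square roots. Apply this to $p=p(\cdot|B_{\Gamma_t})$ and $p'=p(\cdot|B_{\Gamma_t\cup u})$, the two laws of $B_v$. It gives
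$$\mathbb E\sum_{u,v}\ \sum_{x:\ p'(x)/p(x)\notin(1/2,2)}\max\{p(x),p'(x)\}\le12\,\mathcal I(t).\tag{16}$$

By (16), the probability that some $u$ raises $\imath_v(\Gamma_t)$ by $q$ or more is at most $12\cdot2^{-q}\mathcal I(t)/N=o(1)$, on average over $v$. So the event that adding some $u$ removes $v$ from $\mathcal C$ has average probability $o(1)$. Each $-c_{vu}$ is at most twice the conditional probability of this event. Thus the $O(s^{-3})$ coefficients with $c_{vu}\le -s$ contribute $o(1)$ on average, and
$${\rm av}\sum_{u:c_{vu}\ge s}c_{vu}^2\ge3-O(\sqrt s).\tag{17}$$

Write $u\to v$ if $\imath_v(\Gamma_t\cup u)\le k$ and $\imath_v(\Gamma_t)\ge k+1$. Put
$$F(u)=\{v:\ u\to v,\ c_{vu}\ge s\}.$$
Given $(\Psi,B,k)$, the probability of $u\to v$ is at least $(1-t)c_{vu}$ minus the probability of $k<\imath_v(\Gamma_t)<k+1$. The latter has mean at most $1/k_0$. So (17) yields
$$\mathbb E\sum_u\sum_{v\in F(u)}c_{vu}\ge(3-O(\sqrt s))N.\tag{18}$$

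*Step 4: a compression inequality.* Let $\mathcal U$ be any random set of slots, which may depend on $B$. Let ${\rm rc}(\mathcal U)$ consist of $\mathcal U$ and all slots reachable from it along arrows. We claim that
$$\mathbb E\big[\,|{\rm mk}({\rm rc}\,\mathcal U)\setminus{\rm mk}(\mathcal C)|-|{\rm co}(\mathcal U)|\,\big]\le O(sm_0N).\tag{19}$$

For each $u$, list the pairs $(v,x)$ such that $B_v=x$ has probability at least $2^{-k}$ given $B_{\Gamma_t\cup u}$, and at most $2^{-k-1}$ given $B_{\Gamma_t}$. Anyone who knows $B_{\Gamma_t}$ and $B_u$ can form this list. By (16), the expected total length of the lists is at most $12\cdot2^{2k_0}\mathcal I(t)$.

Describe $\beta$ in the following order.

1. Give $B_{\Gamma_t}$.
2. Give the sets $\mathcal C$ and $\mathcal U$ and the blocks in $\mathcal C$. This takes $O(k_0N)$ bits.
3. Give the coordinates in ${\rm co}(\mathcal U)$.
4. Explore ${\rm rc}(\mathcal U)$, scanning the list of each reached slot once. Flag each true pair $(v,B_v)$ with $v$ not yet reached. There are at most $N$ flags. Coding each list entry as a Bernoulli$(2^{-3k_0})$ symbol takes $O(k_0N)$ bits on average.
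5. Give the marked coordinates outside ${\rm mk}(\mathcal C\cup{\rm rc}\,\mathcal U)$.

The expected length is at least $H(\beta)\ge(m/3-c)N$. Together with (13) and $k_0=o(m)$, this proves (19).

*Step 5: the triples.* Let $F^+(u)$ be the union of $\{u\}$, $F(u)$ and all $F(v)$ with $v\in F(u)$, with $\mathcal C$ removed. By (15), each slot lies in $O(s^{-6})$ of these sets.

Put each $u$ with $|F^+(u)|\ge4$ into $\mathcal U$ independently with probability $p$, a small constant times $s^6$. Let $\Sigma$ be the sum of $|F^+(u)|$ over all such $u$. On average, the selected sets cover at least $0.9p\Sigma$ slots, and $|\mathcal U|$ is at most $p\Sigma/4$. Each slot has at least $0.3m$ marked coordinates that occur in no other block. So (19) gives $0.02\,pm\,\mathbb E\Sigma\le O(sm_0N)$, that is, $\mathbb E\Sigma=O(sN)$.

Call $u$ *good* if $u\notin\mathcal C$, $|F^+(u)|\le3$ and $\sum_{v\in F(u)}c_{vu}>5/2$. Since $c_{vu}\le1$, (18) and the bound on $\Sigma$ show that only $O(\sqrt sN)$ slots are not good, on average. For a good $u$, the set $F(u)=F^+(u)$ contains $u$ and has exactly three elements, each with $c_{vu}>1/2$.

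By (14) and (15), the number of $u$ with $c_{vu}>1/2$ has mean square $O(1)$. By the Cauchy–Schwarz inequality, on average only $O(s^{1/4}N)$ good slots $u$ have a member of $F(u)$ that is not good. For every other good $u$ and each $v\in F(u)$, we have $F(v)\subset F^+(u)$, and so $F(v)=F(u)$. These sets are therefore disjoint triples outside $\mathcal C$. They cover all but $O(s^{1/4}N)$ slots on average, and each member of a triple reaches the other two.

*Step 6: the incidence rules.* A triple of positive total weight has weight at least $3\lambda+1$. It thus has at least $m+m_0$ unshared marked coordinates. Put one slot from each such triple into $\mathcal U$. By (19), there are $O(sN)$ such triples on average.

The weights of all slots sum to zero. Hence only $O(s^{1/4}N)$ triples have negative weight, on average. Each remaining triple consists of the three roles of one gadget. Call these triples *proper*. They leave equally many slots in each role of a gadget, so they extend to a configuration.

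Consider a letter $j$ and a link $\ell\in{\rm out}(\Lambda_j)$ that violate (2), although both source slots lie in proper triples $\mathcal T$ and $\mathcal T'$. The sets ${\rm mk}(\mathcal T)$ and ${\rm mk}(\mathcal T')$ have $m$ elements each. They are disjoint: $\ell$ is the only link between the two gadgets, so a common marked coordinate would imply (2). The two source blocks, however, occupy only $2m-m_0$ coordinates.

Each triple takes part in $O(1)$ such violations and shares coordinates with $O(1)$ slots. Discard the $O(|\mathcal C|)$ violations for which ${\rm mk}(\mathcal T\cup\mathcal T')$ meets ${\rm mk}(\mathcal C)$. From the rest, select a constant fraction for which these sets are pairwise disjoint, and put their source slots into $\mathcal U$. Each selected violation contributes at least $m_0$ to (19). So the expected number of violations is $O(sN)$.

Every unsatisfied letter has such a violation or a slot outside the proper triples. Some realization therefore has $O(s^{1/4}n)$ unsatisfied letters. ∎

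### F. Proof of Theorem 3(b)

Suppose that a pair with $R_1+R_2\ge R^*-2r/q$ is achievable with unlimited conferencing. We verify the hypotheses of Lemma 4, with $c$ depending only on the triple system. For small $s$ and large $q$, this contradicts a positive defect.

Take a protocol whose secrecy, rate and Fano terms are at most $n/q$. Put $\Psi=(\psi,\xi,\Lambda)$. The two private random variables are independent given $\Omega$, and they affect the output only through the inputs. So $O_i$ is independent of $K_i$ given $(X_i,\Omega,\psi)$, and also given $(\tilde X_i,\Omega,\Psi)$. Hence
$$H(K_i|X_i,\Omega,\psi)\le n/q,\qquad H(K_i|\tilde X_i,\Omega,\Psi)\le n/q.\tag{20}$$

*Each transmitter learns $M_i$.* Each input has $L+O(m)$ bits, so (20) gives $R_i\le L+O(m)$. The sum rate then gives $R_i\ge L-O(m)$. Secrecy and (20) now imply
$$H(G_i|K_i,\Omega,\psi)=O(mn),\qquad H(G_1,G_2|\Omega,\psi)\ge2Ln-O(mn).$$
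The pair $(G_1,G_2)$ is a function of $(Y,S)$, and one output has $2L+O(m)$ bits. Therefore
$$I(Y,K_i,\psi;\Omega)=I(Y;\Omega)=O(mn).$$

Let $V$ consist of $K_i$, $\psi$ and the whole state except the functions $J_i$. Then $M_i$ is a function of $(Y,V)$, so $I(J_i;M_i,\Theta_i,V)=O(mn)$. Also,
$$H(G_i|J_i,V)\le H(G_i|K_i,\Omega,\psi)+I(Y;\Omega|S,K_i,\psi)=O(mn).$$
Lemma 3 with $L=m^3$ gives $H(M_i|G_i,S,K_i,\psi)=O(n/m)$. By (20),
$$H(M_i|O_i,\psi)=O(n/q),\qquad H(M_i|\tilde X_i,\Omega,\Psi)=O(n/q).\tag{21}$$

*The sum rate.* Both $M_1$ and $M_2$ contain $(\xi,\Lambda)$. By (21), replacing $\psi$ with $\Psi$ adds only $O(n/q)$ to the leakage of each key. With (20), this gives
$$nR_i\le H(\tilde X_i|\tilde X_{i^c},\Omega,\Psi)+O(n/q).$$
Adding the two bounds,
$$nR^*-O(n/q)\le H(\tilde X_1|\Omega,\Psi)+H(\tilde X_2|\Omega,\Psi)-2I(\tilde X_1;\tilde X_2|\Omega,\Psi).$$
The two entropies are at most $nL+\alpha mN$ and $nL+mN/3$. So each is within $O(N)$ of its maximum, and the mutual information is at most $(h_*(s)+O(1/q))N$. This proves (5). By (21), it also gives
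$$I(B;A,z_\Gamma|\Omega,\Psi)\le(h_*(s)+O(1/q))N,\qquad H(A_{\Gamma'}|B,\Omega,\Psi)\ge\alpha mN-O(N).\tag{22}$$

The pair $(\xi,\Lambda)$ is independent of $\Omega$. Given $(\Omega,\xi,\Lambda)$, the rest of $Y$ is in bijection with $(\tilde X_1,\tilde X_2)$ and the fresh uniform bits drawn by the channel. Its conditional entropy is thus within $O(N)$ of its length. Hence
$$I(Y;\Omega|\Psi)\le I(Y;\Omega)=O(N).\tag{23}$$

*The sampled sets are nearly independent of the output.* Let $S_\xi$ be the sequence of selected table entries, and let $X=(X_1,X_2)$. The $D$ cyclic shifts of $\xi$ select independent collections of entries, and $\xi$ is uniform and independent of $(S,X)$. Therefore
$$I(S_\xi;X|\xi)\le H(X)/D=O(n/m^4).$$
If $S_\xi$ were independent of $(X,\xi)$, the pads and the random functions would make $Y$ independent of $(\Gamma,\Gamma')$. By data processing, the law of $(\Gamma,\Gamma')$ given $Y$ has average relative entropy $O(n/m^4)$ from its unconditional i.i.d. law.

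Marton's inequality [20] states that a law at relative entropy $d$ from a product law on $n$ letters can be coupled to it with expected Hamming distance at most $\sqrt{nd/2}$. Using it given $Y$, we obtain sets $\hat\Gamma,\hat\Gamma'$ of densities $s,\alpha$ that are independent of $(Y,\Psi)$. They differ from $\Gamma,\Gamma'$ in $O(n/m^2)$ letters on average.

Describing these letters, with their sets, vectors $A_v$ and parities, takes $O(n/m)$ bits. So (22) and (23) remain true with $\hat\Gamma$, $\hat\Gamma'$ and $\hat\Omega=(\Omega,\hat\Gamma,\hat\Gamma')$ in place of $\Gamma$, $\Gamma'$ and $\Omega$. This gives (7) and (8) for $\hat\Gamma$ and $\hat\Omega$.

Finally, let $\Gamma''$ have density $\alpha$ and be independent of everything. Then
$$\begin{aligned}\alpha\sum_vH(A_v|B,\Psi,\hat\Omega)&\ge H(A_{\Gamma''}|B,\Psi,\hat\Omega,\Gamma'')\\&\overset{(a)}{\ge}H(A_{\Gamma''}|B,\Psi,\Gamma'')-O(N)\\&\overset{(b)}{=}H(A_{\hat\Gamma'}|B,\Psi,\hat\Gamma')-O(N)\\&\overset{(c)}{\ge}\alpha mN-O(N).\end{aligned}$$
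Here (a) follows from (23), (b) holds because $\hat\Gamma'$ is independent of $(Y,\Psi)$, and (c) follows from (22). Since $\alpha=q^{-4}$, this is (6). None of the constants depends on $\nu$, and Lemma 4 completes the proof. ∎

## VI. Conclusion

The sum capacity for two private keys over an SD-MAC with a backward public message is uncomputable, even to within an additive constant. Unlimited conferencing does not change this, and no eavesdropper output is needed. The general cases left open in [4] and [9] therefore admit no effective finite-letter solution, although each key alone does, and so does the channel with an informed receiver.

The alphabets in our construction grow without bound, and the gap is small relative to the key rates. The proof does not settle computability for fixed alphabets. It also does not determine whether some algorithm improves on the factor of two obtained by serving only the better user.
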